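# Polynomial sample sizes for averaged kernel regressions with independent or Gaussian regressors

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We average local constant estimators over centers and very large bandwidths, using weights of both signs.
- With bounded independent regressors, the average mimics any fixed small bandwidth from a sample polynomial in the dimension.
- With Gaussian regressors of bounded covariance, it estimates Lipschitz functions at the rate $\log d/\log n$.

**Abstract**

This paper studies kernel averaging when the number $d$ of regressors is large. Suppose that the regressors are independent and bounded after an unknown rotation. For every bandwidth $h$ and tolerance $\varepsilon$, we construct an affine combination of Gaussian-kernel local constant estimators that reproduces, within $\varepsilon$, the doubly smoothed population fit at bandwidth $h$. Its mean squared sampling error is of order $d^{C(h,\varepsilon)}/n$. The weights are explicit, and the same weights work for all marginal distributions and all square-integrable regression functions. For Gaussian regressors with unknown covariance of bounded operator norm, a simpler average estimates Lipschitz functions at the rate $\log d/\log n$, which is minimax over a known range of sample sizes. Large negative weights are necessary. Under uniform or standard normal designs, averages of local constant and radial-kernel local linear estimators, tuned without the responses and with total absolute weight at most a fixed power of $d$, are not uniformly consistent when $\log n\le d^{1-\eta}$ for a fixed $\eta>0$.

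*JEL classification:* C14, C51, C55

*Keywords:* Curse of dimensionality; Local constant estimator; Local linear estimator; Model averaging; Negative weights

## 1. Introduction

A basic question about model averaging is how much it can gain over the estimators being averaged. For kernel regressions, the available answers concern a fixed number of regressors. Choi and Hall (1998) and He and Huang (2009) combine fits centered at different points to lower the bias, and Cheng et al. (2007) do so to lower the variance. Seifert and Gasser (2000) shrink the local linear estimator toward the local constant one. Henderson and Parmeter (2016) average over kernels, orders and bandwidth selectors. Liu (2018) gives the local constant and local linear estimators separate bandwidths and permits negative weights. These gains leave the main weakness of kernel regression in place. With $d$ regressors, a small bandwidth $h$ brings a variance of order $1/(nh^d)$, so the sample must be exponentially large in $d$.

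We show that separate bandwidths and negative weights, combined with averaging over centers, remove the exponential requirement for two broad classes of designs. Theorem 1 treats regressors that are bounded and independent after an unknown rotation. It replaces the factor $h^{-d}$ by a polynomial in $d$, at the cost of an arbitrarily small extra bias, for every regression function. Each estimator in the average has a bandwidth larger than the diameter of the support, and the weights do not depend on the distribution of the data. Theorem 2 treats correlated Gaussian regressors and Lipschitz regression functions, and obtains the rate $\log d/\log n$. Theorem 3 shows, for uniform and normal designs, that weights of moderate size chosen without the responses cannot achieve this.

The closest work is that of Zavatone-Veth and Pehlevan (2024), who analyze the local constant estimator with exponentially many observations. They contrast it with kernel ridge regression, which inverts a data matrix and can succeed with polynomially many (Ghorbani et al., 2021). Our results show that fixed weights can replace the inversion. Bizeul and Klartag (2025) establish the minimax rate $\log d/\log n$ for Lipschitz regression under normal and uniform designs, and attain it with polynomial series estimators. We do not improve their rate. To our knowledge, however, no average of local constant or local linear estimators was known to be uniformly consistent over Lipschitz functions with a subexponential sample under such designs.

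Extrapolation in the bandwidth goes back to Schucany and Sommers (1977), who expand around $h=0$. We expand around $h=\infty$ and continue analytically, in the spirit of the interpolation method of Barvinok (2016). The expansion need not converge, as in Borel summation (Sokal, 1980), and we sum it by a device of Carleman (1926). The population smoother used here also appears in Klartag and Putterman (2023), and Guo et al. (2011) study analyticity of the related scalar estimation error. The main new step is that this smoother remains a contraction for complex bandwidths, on a domain that does not shrink with $d$.

## 2. Model and estimation

We observe $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, with

$$y_i=m(x_i)+e_i,\qquad \mathrm E(e_i\mid x_i)=0. \tag{1}$$

Write $P$ for the law of $x_i$, $\|\cdot\|$ for the norm of $L^2(P)$, and $|\cdot|$ for the Euclidean norm. The risk $R(\hat m)=\mathrm E\|\hat m-m\|^2$ is the unconditional integrated mean squared error, weighted by the design.

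Let $\varphi_h$ be the $N(0,h^2I_d)$ density. The local constant estimator at the center $\xi$, and its average over centers, are

$$\hat m_{\rm LC}(\xi;h)=\frac{\sum_i\varphi_h(\xi-x_i)y_i}{\sum_i\varphi_h(\xi-x_i)},\qquad 
\tilde m_h(x)=\int\hat m_{\rm LC}(\xi;h)\varphi_h(\xi-x)\,d\xi. \tag{2}$$

Thus $\tilde m_h(x)$ is a convex combination of the responses. Our estimator is

$$\hat m(x)=\sum_{j=1}^K\lambda_j\tilde m_{h_j}(x),\qquad \sum_{j=1}^K\lambda_j=1, \tag{3}$$

where the weights may have either sign.

Put $f_h=\varphi_h*P$. The population version of $\tilde m_h$ is

$$S_hm(x)=\int\frac{\mathrm E[\varphi_h(\xi-x_1)m(x_1)]}{f_h(\xi)}\,\varphi_h(\xi-x)\,d\xi. \tag{4}$$

Let $Z\sim N(0,I_d)$ be independent of $x_1$. Then $S_h$ is conditional expectation given $x_1+hZ$, followed by its adjoint. Hence $S_h$ is self-adjoint, fixes constants, and satisfies $0\preceq S_h\preceq I$. In particular,

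$$\|S_hm-m\|^2\le\langle m,(I-S_h)m\rangle=\mathrm E\operatorname{Var}\{m(x_1)\mid x_1+hZ\}. \tag{5}$$

## 3. Asymptotic theory

The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute, except that they may depend on $B$ when Assumption 3 is in force. All proofs are in the appendix.

**Assumption 1.** The observations are independent and identically distributed, and $\mathrm Ey_1^2<\infty$.

**Assumption 2.** For some vector $\mu$ and orthogonal matrix $Q$, the coordinates of $Q(x_1-\mu)$ are independent and take values in $[0,1]$.

**Assumption 3.** Each of these coordinates has a density between $1/B$ and $B$ on $[0,1]$.

**Assumption 4.** $|m(x)-m(x')|\le|x-x'|$ for all $x,x'$, and $\mathrm E(e_1^2\mid x_1)\le\sigma^2$.

Assumption 2 allows different, unknown marginals, which may be discrete, continuous or singular. The estimator uses neither $\mu$ nor $Q$. Some restriction on dependence is unavoidable. If $P$ is uniform on exponentially many well-separated vertices of the cube, a Lipschitz function can take arbitrary values in $[-1,1]$ at the unobserved vertices.

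**Theorem 1.** *Let $0<h\le1$ and $0<\varepsilon\le1/2$.*

*(i) There is an integer $K\le(2/\varepsilon)^{\exp(C/h^2)}$, not depending on $d$, with the following property. For each $d$, put $D=C_0K^2d$ and $h_j=\sqrt{D/j}$, where $C_0>1$ is an absolute constant. There are weights summing to one and depending only on $(d,h,\varepsilon)$, with $\sum_j|\lambda_j|\le2D^K$, such that under Assumptions 1 and 2,*

$$\Big\|\sum_{j=1}^K\lambda_jS_{h_j}-S_h\Big\|_{L^2(P)\to L^2(P)}\le\varepsilon \tag{6}$$

*and, for every $n$,*

$$\big(\mathrm E\|\hat m-S_hm\|^2\big)^{1/2}\le\varepsilon\,\mathrm{sd}\{m(x_1)\}+C\,\mathrm{sd}(y_1)\frac{D^K}{\sqrt n}. \tag{7}$$

*(ii) Under Assumptions 1–3, the same conclusions hold with $K\le\{2h^{-1}\log(2/\varepsilon)\}^C$. The weights and $C_0$ then also depend on $B$.*

Theorem 1 requires no smoothness of $m$. For fixed $h$ and $\varepsilon$, a sample of order $d^{2K}$ delivers, up to a multiple of $\varepsilon$, the fit that bandwidth $h$ would give with infinitely many observations. The weights are obtained from the one-dimensional integrals (A.8). Combining the theorem with (5) bounds the risk.

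**Corollary 1.** *Under Assumptions 1–4, if $d\ge2$ and $n\ge d^C$, there is an estimator (3), with bandwidths and weights depending only on $(n,d,B)$, such that*

$$R(\hat m)\le C(1+\sigma^2)\left(\frac{\log d}{\log n}\right)^{c}.$$

The average is therefore uniformly consistent whenever $\log n/\log d\to\infty$. For Gaussian regressors, the weights have a closed form and the exponent is one.

**Theorem 2.** *Let Assumptions 1 and 4 hold, and let $x_1\sim N(\mu,\Sigma)$ with $\mu$ and $0\prec\Sigma\preceq I_d$ unknown. For $K\ge1$, take*

$$D=200Kd,\qquad h_j^2=\frac Dj-1,\qquad \lambda_j=\prod_{l\le K,\ l\ne j}\frac{D-l}{j-l}.$$

*Then $\sum_j|\lambda_j|\le(400ed)^{K-1}$ and*

$$R(\hat m)^{1/2}\le\frac1{\sqrt K}+C(1+\sigma)\frac{(400ed)^{K-1}}{\sqrt n}. \tag{8}$$

*If $n\ge d\ge2$ and $K=\lceil\log n/\{3\log(400ed)\}\rceil$, then $R(\hat m)\le C(1+\sigma^2)\log d/\log n$.*

For the standard normal design and normal errors of fixed positive variance, the minimax risk over 1-Lipschitz functions has order $\log d/\log n$ when $d^5<n<\exp(c\sqrt d\log d)$ (Bizeul and Klartag, 2025, Corollary 1.7). In that range, no estimator of any kind has a better rate than this average.

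## 4. The size of the weights

The weights above grow like a power of $d$, and the power increases with the accuracy sought. We now show that this is necessary, even if local linear estimators are available.

Consider $\check m(x)=\sum_j\lambda_j\hat m_j(x)$, with any finite number of components and $\sum_j|\lambda_j|\le\Lambda$. Each component is one of two types:

- a convex combination of the responses, such as a local constant estimator at any center, or $\tilde m_h(x)$;
- a well-defined local linear estimator centered at $x$, whose kernel is a nonnegative, nonincreasing function of $|x_i-x|$.

All kernels, bandwidths and weights may depend on $x,x_1,\dots,x_n$, but not on the responses.

**Theorem 3.** *Let Assumption 1 hold, and let $P$ be uniform on $[0,1]^d$ or $N(0,I_d)$, with coordinate variance $s^2$. Let the errors be independent of the regressors, with fixed variance $\sigma^2>0$. Suprema below are over 1-Lipschitz $m$.*

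*(i) If all components are of the first type, then*

$$\sup_mR(\check m)\ge s^2\Big(1-\Lambda\sqrt{8\log(2n)/d}\Big).$$

*(ii) Allow both types, and fix $b\ge0$ and $0<\eta<1$. If $\Lambda\le d^b$ and $\log n\le d^{1-\eta}$, then*

$$\liminf_{d\to\infty}\ \sup_mR(\check m)>0.$$

Part (i) shows that $\tilde m_h$ alone needs exponentially many observations. Part (ii) with $b=0$ covers convex averages of the two types. At $n=\lceil d^{\log d}\rceil$, for example, none of these is uniformly consistent, while the estimators of Corollary 1 and Theorem 2 are.

## 5. Conclusion

With bounded independent regressors, or Gaussian regressors of bounded covariance, affine averaging reduces the sample size of kernel regression from exponential to polynomial in the dimension. The results describe what averaging can achieve in principle: the constants are large, and we make no claim about moderate samples. General dependent designs, and lower bounds for weights chosen from the responses, remain open.

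## Appendix. Proofs

### A.1. Sampling error

**Lemma 1.** *Under Assumption 1, put $\psi(x)=\mathrm E\{(y_1-\mathrm Ey_1)^2\mid x_1=x\}$ and $J(x)=\mathrm E\exp(10|x-x_1|^2/h^2)$. Then*

$$\mathrm E\|\tilde m_h-S_hm\|^2\le\frac Cn\Big(\int\psi J\,dP+\int\psi\,dP\int J\,dP\Big).$$

*Proof.* We may assume $\mathrm Ey_1=0$. Fix $\xi$ and define

$$\ell(x)=\frac{\varphi_h(\xi-x)}{f_h(\xi)},\qquad \ell_i=\ell(x_i),\qquad V=\mathrm E\ell_1^2,\qquad \bar m=\mathrm E\ell_1y_1.$$

Then $\mathrm E\ell_1=1$, $V\ge1$ and $\bar m^2\le\int\ell\psi\,dP$. Also, $\hat m_{\rm LC}-\bar m=\sum_i\ell_i(y_i-\bar m)/\sum_i\ell_i$, and the numerator has mean zero.

The event $\sum_i\ell_i\ge n/2$ contributes at most $4n^{-1}\mathrm E\ell_1^2(y_1-\bar m)^2$ to the mean square. On its complement,

$$(\hat m_{\rm LC}-\bar m)^2\le\sum_i(y_i-\bar m)^2\,1\Big\{\sum_{j\ne i}\ell_j<n/2\Big\}.$$

The two factors in each term are independent. For $n\ge4$, Chernoff's bound with $e^{-a}\le1-a+a^2/2$, $a\ge0$, bounds the probability by $\exp\{-n/(32V)\}$. It is therefore at most $CV^2/n^2$ for every $n$. Young's and Jensen's inequalities give

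$$\mathrm E(\hat m_{\rm LC}-\bar m)^2\le\frac Cn\int\psi\,(\ell^2+V^2+V^2\ell)\,dP\le\frac Cn\int\psi\,(\ell^5+\mathrm E\ell_1^5)\,dP.$$

By Jensen's inequality, $\mathrm E\|\tilde m_h-S_hm\|^2$ is at most the integral of the left side against $f_h(\xi)d\xi$. Finally, convexity of $a\mapsto a^{-4}$ gives

$$\int\ell(x)^5f_h(\xi)\,d\xi\le\mathrm E\int\frac{\varphi_h(\xi-x)^5}{\varphi_h(\xi-x_1)^4}\,d\xi=J(x).\qquad\square$$

### A.2. Complex bandwidths with one regressor

Let $d=1$, with design $\nu$ on $[0,1]$. In *Case I*, $\nu$ is arbitrary. In *Case II*, it has a density between $1/B$ and $B$.

Put $t=h^{-2}$ and $U_t=S_h$. The kernel of $U_t$ with respect to $\nu$ is

$$s_t(u,v)=\int\frac{\varphi_h(\xi-u)\varphi_h(\xi-v)}{f_h(\xi)}\,d\xi=\int\Phi(\theta,t)\gamma_t(\theta)\,d\theta, \tag{A.1}$$

where $\theta=t\xi$, $\gamma_z(\theta)=(2\pi z)^{-1/2}e^{-\theta^2/(2z)}$, and

$$\Phi(\theta,z)=\frac{e^{\theta(u+v)-z(u^2+v^2)/2}}{\mathcal Z(\theta,z)},\qquad \mathcal Z(\theta,z)=\int e^{\theta w-zw^2/2}\,\nu(dw).$$

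The kernel is symmetric, and $\int s_t(u,v)\nu(dv)=1$. Both identities persist under the continuations below. All bounds are uniform in $u,v\in[0,1]$.

**Lemma 2.** *There are constants $A_0\ge1$ and $p\in[1,3/2]$, with $p=1$ in Case I and $p>1$ in Case II, such that $s_t$ extends holomorphically to*

$$\Omega_0=\{z:0<|z|<1/A_0,\ |\arg z|<p\pi/2\},$$

*and $|s_z-1|\le1/2$ there. For each $l\ge1$ there is a symmetric kernel $\pi_l(z;u,v)$, polynomial in $z$ of degree below $l$, with $\int\pi_l\,\nu(dv)=1$. For $|z|\le1/(A_0l)$ it satisfies $|\pi_l-1|\le1/2$ and, if also $z\in\Omega_0$,*

$$|s_z-\pi_l|\le(A_0l|z|)^l. \tag{A.2}$$

*Proof. Step 1: the denominator.* If $|\operatorname{Im}\theta|\le1/2$ and $|z|\le1/2$, the integrand of $\mathcal Z$ has argument at most $3/4$ in absolute value. Hence $|\mathcal Z|\ge ce^{-|\theta|}$. In Case I, put $\kappa=1/2$.

In Case II, let $a\le-1$. For $|\theta-a|\le|a|/2$ and $|z|\le1$,

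$$|\mathcal Z(\theta,z)|\le4B/|a|\le8B^2\mathcal Z(a,0).$$

Put $\kappa=1/(36B^2)$. Schwarz's lemma gives $|\mathcal Z(\theta,z)|\ge\mathcal Z(a,0)/2$ for $|\theta-a|\le\kappa|a|$ and $|z|\le\kappa$. For $a\ge1$, the same argument applies to $e^{-\theta}\mathcal Z$.

Thus $\Phi$ is holomorphic, with $|\Phi|\le Ce^{3|\theta|}$, when $|z|\le\kappa$ and

$$|\operatorname{Im}\theta|\le\kappa\quad\text{(Case I)},\qquad |\operatorname{Im}\theta|\le\kappa\max(1,|\operatorname{Re}\theta|)\quad\text{(Case II)}.$$

*Step 2: the contour.* By conjugation it suffices to treat $\vartheta=\arg z\ge0$. In Case I, the second integral in (A.1) is holomorphic for $\operatorname{Re}z>0$, $|z|<\kappa$. Move its contour to $\theta=a+i\kappa\max(-1,\min(a,1))$, $a\in\mathbb R$. On this contour,

$$|z|\operatorname{Re}(\theta^2/z)\ge\tfrac34a^2\cos\vartheta+2\kappa\min(a^2,|a|)\sin\vartheta.$$

In Case II, put $\alpha=\arctan\kappa$ and $p=1+2\alpha/\pi$. For real $z>0$, move the contour to $\theta=a(1+i\kappa)$. Now $|z|\operatorname{Re}(\theta^2/z)=a^2(1+\kappa^2)\cos(\vartheta-2\alpha)$, so the new integral is holomorphic for $-\alpha<\vartheta<p\pi/2$ and $|z|<\kappa$. In both cases, on the contour,

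$$|\gamma_z(\theta)|\le|z|^{-1/2}\exp\{-c\min(a^2,|a|)/|z|\}. \tag{A.3}$$

*Step 3: the expansion.* Let $\Phi_l$ collect the Taylor terms $\theta^iz^j$ of $\Phi$ with $i+2j<2l$. Put $\varrho=\max(|\theta|,|z|^{1/2})$. On the contour,

$$|\Phi-\Phi_l|\le C^l\varrho^{2l}e^{3|\theta|}.$$

Indeed, the $j$th Taylor coefficient of $\zeta\mapsto\Phi(\zeta\theta,\zeta^2z)$ is at most $C(\varrho/\kappa)^j$ in modulus. If $\varrho\le\kappa/2$, sum the tail at $\zeta=1$. Otherwise, bound $\Phi$ and $\Phi_l$ separately.

Define $\pi_l=\int\Phi_l\gamma_z\,d\theta$. Odd powers of $\theta$ integrate to zero, and $\theta^{2j}$ integrates to $(2j-1)!!\,z^j$. So $\pi_l$ has degree below $l$ and constant term one. Its $j$th coefficient is at most $(Cj)^j$ in modulus, which gives $|\pi_l-1|\le1/2$ when $l|z|$ is small. By (A.3),

$$|s_z-\pi_l|\le C^l|z|^{-1/2}\int(a^{2l}+|z|^l)\,e^{6|a|-c\min(a^2,|a|)/|z|}\,da.$$

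The range $|a|\le1$ contributes at most $(Cl|z|)^l$. When $l|z|$ is small, the range $|a|>1$ contributes at most $C^le^{-c/(2|z|)}\le(Cl|z|)^l$. Taking $A_0$ large proves (A.2), and the case $l=1$ gives $|s_z-1|\le1/2$.

Finally, $\int\pi_l\,\nu(dv)-1$ is a polynomial of degree below $l$ that is $O(t^l)$ as $t\downarrow0$. It therefore vanishes. $\square$

For $\delta>0$, let $\Omega$ be the set of $z\ne0$ with $|\arg z|<p\pi/2$ and

$$|\operatorname{Im}z|<\delta\quad\text{(Case I)},\qquad |\operatorname{Im}z|<\delta(1+\operatorname{Re}z)\quad\text{(Case II)}.$$

**Lemma 3.** *For a sufficiently small constant $\delta\in(0,1)$, $U_t$ extends holomorphically to $\Omega$, and $U_z$ is a contraction on complex $L^2(\nu)$.*

*Proof.* On $\Omega_0$, $U_z$ fixes constants, preserves the mean-zero subspace, and has norm at most $1/2$ on that subspace. Put $t_0=1/(2A_0)$. For small $\delta$, every $z\in\Omega$ with $\operatorname{Re}z\le t_0$ lies in $\Omega_0$.

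It remains to work near a real point $t=h^{-2}\ge t_0$. We extend $s_t$ to a disc centered at $t$, of radius $c$ in Case I and $ct$ in Case II, and show that on this disc

$$\iint|g(u)-g(v)|^2|s_z-s_t|\,d\nu\,d\nu\le\iint|g(u)-g(v)|^2s_t\,d\nu\,d\nu \tag{A.4}$$

for all $g\in L^2(\nu)$. These extensions agree on overlaps, since they agree on the real axis. For small $\delta$, the discs cover the rest of $\Omega$.

To see that (A.4) suffices, use symmetry and the unit row integrals to write

$$\int g_1(U_t-U_z)g_2\,d\nu=\frac12\iint\{g_1(u)-g_1(v)\}\{g_2(u)-g_2(v)\}(s_z-s_t)\,d\nu\,d\nu.$$

The right side of (A.4) equals $2\langle g,(I-U_t)g\rangle$. For unit vectors $g_1,g_2$, put $a_j=\langle g_j,U_tg_j\rangle\in[0,1]$. The Cauchy–Schwarz inequality then gives

$$\Big|\int g_1U_zg_2\,d\nu\Big|\le\sqrt{a_1a_2}+\sqrt{(1-a_1)(1-a_2)}\le1.$$

*Case I.* Let $|z-t|\le\delta_1=t_0/8$. For real $\theta$,

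$$|\mathcal Z(\theta,z)/\mathcal Z(\theta,t)-1|\le1/2,\qquad |\gamma_z(\theta)|\le2\gamma_t(\theta)e^{\delta_1\theta^2/t^2}.$$

Writing $H(\xi)$ for the first integrand in (A.1), we obtain $|s_z|\le C\int e^{\delta_1\xi^2}H(\xi)\,d\xi$. Now

$$(\log H)'(\xi)=t\{u+v-\bar w(\xi)-\xi\},$$

where $\bar w(\xi)=\mathrm E(x_1\mid x_1+hZ=\xi)\in[0,1]$. Thus $H$ decreases on $[2,\infty)$ and increases on $(-\infty,-2]$, so $H(\pm3)\le\int H=s_t$. Integrating the logarithmic derivative gives $H(\xi)\le s_te^{-t(|\xi|-3)^2/2}$ for $|\xi|\ge3$.

Hence $s_z$ is holomorphic on the disc, with $|s_z|\le Cs_t$. Schwarz's lemma gives $|s_z-s_t|\le C|z-t|s_t$, which proves (A.4) on a smaller disc.

*Case II.* Let $\bar\xi$ be the point of $[0,1]$ nearest to $\xi$, and put

$$\Delta=|\xi-\bar\xi|,\qquad \chi(w)=(\xi-w)^2-\Delta^2,\qquad M(z)=\int e^{-z\chi/2}\,d\nu.$$

On $[0,1]$, $\chi$ is convex and nonnegative, and it vanishes at $\bar\xi$. The substitution $w\mapsto(w+\bar\xi)/2$ therefore gives $M(t/2)\le2B^2M(t)$. So $|M(z)|\le2B^2M(t)$ for $|z-t|\le t/2$, and Schwarz's lemma gives $|M(z)|\ge M(t)/2$ for $|z-t|\le ct$. Integrating over an interval of length $ch/(1+\Delta/h)$ next to $\bar\xi$ shows that $M(t)\ge ch/(1+\Delta/h)$.

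The first integral in (A.1) thus extends as

$$s_z(u,v)=\sqrt{\frac z{2\pi}}\int\frac{e^{-z\{\Delta^2+\chi(u)+\chi(v)\}/2}}{M(z)}\,d\xi.$$

With $\xi_0=(u+v)/2$, we have $\Delta\le|\xi-\xi_0|$ and

$$\Delta^2+\chi(u)+\chi(v)\ge(\xi-\xi_0)^2+(u-v)^2/4.$$

It follows that $|s_z|\le Ch^{-1}e^{-(u-v)^2/(16h^2)}$. By Schwarz's lemma again,

$$|s_z-s_t|\le C\,\frac{|z-t|}t\,h^{-1}e^{-(u-v)^2/(16h^2)}. \tag{A.5}$$

On the other hand, $f_h\le B$ gives $s_t(u,v)\ge c/h$ for $|u-v|\le h$.

Put $I(a)=\int_0^{1-a}|g(u+a)-g(u)|^2du$, with $I(a)=0$ for $a>1$. For integers $N\ge1$, the triangle inequality gives $I(Na)\le N^2I(a)$, so $\int_0^{Nh}I\le N^3\int_0^hI$. Summing over $N$ yields

$$\int_0^\infty I(a)e^{-a^2/(16h^2)}\,da\le C\int_0^hI(a)\,da.$$

Together with (A.5) and the density bounds, this proves (A.4) when $|z-t|/t$ is small. $\square$

### A.3. Many regressors

Case I now means Assumption 2, and Case II means Assumptions 2 and 3. We still write $U_t=S_{1/\sqrt t}$. Put $A=3A_0$.

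**Lemma 4.** *For unit vectors $g_1,g_2\in L^2(P)$, the function $\phi(t)=\int g_1U_tg_2\,dP$ extends holomorphically to $\Omega$, with $|\phi|\le1$. For each $l\ge1$, some polynomial $\phi_l$ of degree below $l$ satisfies*

$$|\phi(z)-\phi_l(z)|\le(Al|z|)^l\qquad\text{for }z\in\Omega,\ |z|\le1/(Al). \tag{A.6}$$

*Proof.* The Gaussian kernel is invariant under rigid motions, so we may take $P=\nu_1\otimes\cdots\otimes\nu_d$. Then $U_t$ is the tensor product of its one-dimensional versions. Lemma 3 proves the first claim.

Let $\Pi_l(z)$ be the tensor product of the operators with kernels $\pi_l$. Both $U_z$ and $\Pi_l(z)$ preserve the orthogonal decomposition

$$L^2(P)=\bigoplus_{\mathcal I\subseteq\{1,\dots,d\}}\ \bigotimes_{j\in\mathcal I}L_0^2(\nu_j),$$

where $L_0^2$ denotes the mean-zero functions. Let $|z|\le1/(A_0l)$. On a summand with $|\mathcal I|=r$, the operator $\Pi_l(z)$ is a tensor product of $r$ factors of norm at most $1/2$. The same holds for $U_z$ if $z\in\Omega_0$. Replacing one factor at a time gives

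$$\|U_z-\Pi_l(z)\|\le\max_{r\ge1}r2^{1-r}\,(A_0l|z|)^l=(A_0l|z|)^l.$$

The polynomial $\int g_1\Pi_l(z)g_2\,dP$ is bounded by one on the whole disc $|z|\le1/(A_0l)$. By Cauchy's estimates, deleting its terms of degree at least $l$ changes it by at most $2(A_0l|z|)^l$ when $|z|\le1/(Al)$. This proves (A.6). $\square$

### A.4. Proof of Theorem 1

Put $T=h^{-2}\ge1$, $C_0=40A$, $t_j=j/D$ and $r_l=1/(40Al)$. The integer $K$ is chosen in Step 4. Let $\phi$ be as in Lemma 4.

*Step 1: interpolation near zero.* For $1\le j\le l\le K$, define

$$L_{jl}(z)=\prod_{i\le l,\ i\ne j}\frac{Dz-i}{j-i},$$

and put $L_{jl}=0$ when $j>l\ge0$. Since $l\le Dr_l$, for $|z|\le r_l$ we have

$$\sum_j|L_{jl}(z)|\le\frac{(4Dr_l)^{l-1}}{(l-1)!}\le\Big(\frac{4eDr_l}l\Big)^l\le\Big(\frac De\Big)^l.$$

Lagrange interpolation at $t_1,\dots,t_l$ reproduces $\phi_l$. Applying (A.6) at $z$ and at these nodes gives

$$\Big|\phi(z)-\sum_jL_{jl}(z)\phi(t_j)\Big|\le40^{-l}+(e/10)^l\le e^{-l}\qquad(z\in\Omega,\ |z|\le r_l). \tag{A.7}$$

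*Step 2: a map into $\Omega$.* For $\operatorname{Re}\zeta>0$, define

$$\Psi(\zeta)=\tfrac\delta4\log(1+\zeta)\quad\text{(Case I)},\qquad \Psi(\zeta)=(1+\zeta^p)^{\delta/4}-1\quad\text{(Case II)}.$$

Then $\Psi(\zeta)\in\Omega$ and $|\Psi(\zeta)|\le|\zeta|^p$. This is immediate in Case I. In Case II, $|\arg(1+\Psi)|<\pi\delta/4$ gives the condition on $\operatorname{Im}\Psi$. The remaining claims follow from

$$\Psi(\zeta)=\frac\delta4\int_0^1\zeta^p(1+s\zeta^p)^{\delta/4-1}\,ds,$$

because the argument of the integrand lies between $0$ and $\arg\zeta^p$, and $|1+s\zeta^p|\ge1/2$.

The map $\Psi$ is continuous up to the imaginary axis. Let $\zeta_*\ge1$ be the real solution of $\Psi(\zeta_*)=T$. Then $\zeta_*\le e^{4T/\delta}$ in Case I, and $\zeta_*\le(1+T)^{4/\delta}$ in Case II.

*Step 3: the weights.* Put $\omega_l=r_l^{1/p}$ and $N(\omega)=\#\{l\le K:|\omega|<\omega_l\}$. Define

$$G(\zeta)=\exp\Big\{\frac2\pi\sum_{l=1}^K\arctan\frac{\omega_l}\zeta\Big\}.$$

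On the right half-plane, the real part of $\arctan(\omega_l/\zeta)$ lies in $(0,\pi/2)$. Its boundary value at $i\omega$ is $\pi/2$ for $|\omega|<\omega_l$ and zero for $|\omega|>\omega_l$. So $G$ is bounded and holomorphic, and $|G(i\omega)|=e^{N(\omega)}$ almost everywhere. Set

$$w_j=\frac1{G(\zeta_*)}\int_{-\infty}^\infty L_{j,N(\omega)}\{\Psi(i\omega)\}\,G(i\omega)\,\frac{\zeta_*\,d\omega}{\pi(\zeta_*^2+\omega^2)}. \tag{A.8}$$

These numbers are real by conjugate symmetry. Step 1 and $G(\zeta_*)\ge1$ give $\sum_j|w_j|\le D^K$.

A bounded holomorphic function on a half-plane is the Poisson integral of its boundary values (Garnett, 2007, Chapter I). Apply this to $FG$, where $F=\phi\circ\Psi$. For almost every $\omega$,

$$\Big|F(i\omega)-\sum_jL_{j,N(\omega)}\{\Psi(i\omega)\}\phi(t_j)\Big|\le e^{-N(\omega)}.$$

This follows from (A.7) when $N(\omega)\ge1$, and from $|F|\le1$ when $N(\omega)=0$. Multiplication by $G(i\omega)$ leaves an error of at most one. Hence

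$$\Big|\phi(T)-\sum_jw_j\phi(t_j)\Big|\le\frac1{G(\zeta_*)}\le\exp\Big\{-\frac1{80A\zeta_*}\sum_{l=1}^Kl^{-1/p}\Big\}, \tag{A.9}$$

where we used $\arctan a\ge\pi a/4$ on $[0,1]$.

*Step 4: conclusion.* Choose the smallest $K$ that makes the right side of (A.9) at most $\varepsilon/2$. The sum is at least $\log K$ in Case I and at least $K^{1-1/p}$ in Case II. With the bounds on $\zeta_*$, this gives the two stated bounds on $K$.

Taking $g_1=g_2=1$ shows that $|1-\sum_jw_j|\le\varepsilon/2$. Put $\lambda_1=w_1+1-\sum_jw_j$, and $\lambda_j=w_j$ for $j>1$. Then $\sum_j|\lambda_j|\le2D^K$, and the supremum of (A.9) over $g_1,g_2$ proves (6).

The operator in (6) annihilates constants, so its value at $m$ has norm at most $\varepsilon\,\mathrm{sd}\{m(x_1)\}$. Since $h_j^2\ge d$, we have $J\le e^{10}$ on the support of $P$. Lemma 1 and Minkowski's inequality now give (7). $\square$

### A.5. Proof of Corollary 1

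We use three standard facts about Poincaré constants (Bakry et al., 2014, Chapter 4):

- A normal law of variance $h^2$, restricted to an interval, has constant at most $h^2$, and the uniform law on $[0,1]$ has constant at most one.
- Reweighting a law by a function with values in $[1/B,B]$ multiplies the constant by at most $B^2$.
- The constant of a product law is the largest constant of its factors.

Apply these to $P$ and to the conditional law of $x_1$ given $x_1+hZ$. With (5), they give $\mathrm{sd}\{m(x_1)\}\le B$ and $\|S_hm-m\|\le Bh$.

Take $\varepsilon=h\le1/2$ in Theorem 1(ii). Then $K\log D\le h^{-C_1}\log d$ for a constant $C_1\ge2$. Choose $h=(4\log d/\log n)^{1/C_1}$, which is at most $1/2$ for $n\ge d^C$. Then $D^K\le n^{1/4}$, and

$$R(\hat m)^{1/2}\le2Bh+C(B+\sigma)n^{-1/4}\le C(1+\sigma)h.\qquad\square$$

### A.6. Proof of Theorem 2

Let $\varsigma_1,\dots,\varsigma_d\in(0,1]$ be the eigenvalues of $\Sigma$. Expand $m=\sum_\alpha m_\alpha H_\alpha$ in orthonormal Hermite polynomials of the standardized principal components. Then

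$$\sum_\alpha m_\alpha^2\sum_i\alpha_i/\varsigma_i=\int|\nabla m|^2dP\le1.$$

Put $\tau=1/(1+h^2)$. Mehler's formula gives $S_hH_\alpha=\prod_i\rho_i^{\alpha_i}H_\alpha$, where

$$\rho_i=\frac{\varsigma_i}{\varsigma_i+h^2}=\frac{\varsigma_i\tau}{1-(1-\varsigma_i)\tau}.$$

This is the generating function of a geometric variable with mean $1/\varsigma_i$. The eigenvalue on $H_\alpha$ is therefore $\mathrm E\tau^{N_\alpha}$, for a nonnegative integer variable $N_\alpha$ with mean $\sum_i\alpha_i/\varsigma_i$.

The $\lambda_j$ are the Lagrange weights for extrapolating from the nodes $\tau_j=j/D$ to $\tau=1$. For an integer $N\ge0$, the divided-difference form of the remainder is

$$1-\sum_j\lambda_j\tau_j^N=\prod_{j=1}^K(1-\tau_j)\sum_{i_1+\dots+i_K\le N-K}\tau_1^{i_1}\cdots\tau_K^{i_K},$$

with nonnegative integer indices. This lies in $[0,1]$ and vanishes for $N<K$. By Markov's inequality,

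$$\Big\|\sum_j\lambda_jS_{h_j}m-m\Big\|^2\le\sum_\alpha m_\alpha^2\Pr(N_\alpha\ge K)\le\frac1K.$$

Next, $\sum_j|\lambda_j|\le(2D)^{K-1}/(K-1)!\le(400ed)^{K-1}$. Since $h_j^2\ge199d$, the function $J$ of Lemma 1 satisfies $\|J\|^2\le(1-80/h_j^2)^{-d/2}\le C$. Gaussian concentration for Lipschitz functions gives $\|\psi\|\le\sigma^2+C$. Lemma 1 and Minkowski's inequality prove (8). The stated choice of $K$ makes $(400ed)^{K-1}\le n^{1/3}$, which gives the last claim. $\square$

### A.7. Proof of Theorem 3

Center the coordinates, and let $x\sim P$ be independent of the sample. Write $\check m(x)=\sum_iW_iy_i$.

*Part (i).* Here $\sum_i|W_i|\le\Lambda$. The risk, averaged over the $d$ coordinate functions, is at least

$$\frac1d\,\mathrm E\Big|x-\sum_iW_ix_i\Big|^2\ge s^2-\frac{2\Lambda}d\,\mathrm E\max_i|x^\top x_i|.$$

Both designs satisfy $\mathrm Ee^{a^\top x_i}\le e^{s^2|a|^2/2}$. Hence $\mathrm E\max_i|x^\top x_i|\le s^2\sqrt{2d\log(2n)}$, which proves (i).

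*Part (ii), Step 1: nearest neighbors.* Order the observations by distance from $x$. We claim that, for $N_0=\lceil Cd\rceil$ and with probability tending to one,

$$a(x)^2\le\frac{Cd^2}N\sum_{i\le N}a(x_i)^2\quad\text{for all affine }a\text{ and all }N_0\le N\le n. \tag{A.10}$$

We use the small-ball method (Koltchinskii and Mendelson, 2015). Let $P_r$ be $P$ conditioned on the ball of radius $r$ around $x$. For $u\sim P_r$, put $u'=x+(1-1/d)(u-x)$.

For the uniform design, the law of $u'$ is at most $(1-1/d)^{-d}P_r\le4P_r$. For the normal design we may assume $|x|\le2\sqrt d$. If $r\le4\sqrt d$, the normal densities at $u$ and $u'$ differ by a factor of at most $e^{24}$, so the law of $u'$ is at most $CP_r$.

Since $a(x)=d\,a(u')-(d-1)a(u)$, one of $|a(u)|$ and $|a(u')|$ is at least $|a(x)|/(2d)$. Therefore

$$P_r\{u:|a(u)|\ge|a(x)|/(2d)\}\ge c.$$

For the normal design this extends to $r>4\sqrt d$, because then $P_r\ge\frac34P_{4\sqrt d}$.

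Given $x$ and the distance $r$ to the $(N+1)$st neighbor, the first $N$ neighbors, unordered, form an independent sample from $P_r$. For $N=n$, take $r=\infty$. The sets in the last display are unions of two half-spaces, a class of Vapnik–Chervonenkis dimension at most $Cd$. For $N\ge N_0$, the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) shows that all of them have empirical measure at least $c/2$, except with probability $e^{-c'N}$. Summing over $N$ proves (A.10).

*Step 2: local linear weights.* A local linear component has weights $k_ia(x_i)$, where $k_1\ge k_2\ge\cdots\ge0$ are the kernel values and $a$ is affine. It reproduces affine functions, so $a(x)=\sum_ik_ia(x_i)^2>0$. Then (A.10) gives $k_Na(x)\le Cd^2/N$ for $N\ge N_0$. By the Cauchy–Schwarz inequality,

$$\sum_{i>N_0}|k_ia(x_i)|\le\Big\{a(x)\sum_{i>N_0}k_i\Big\}^{1/2}\le Cd\sqrt{\log n}.$$

This holds for all kernels and bandwidths at once. Consequently $\sum_{i>N_0}|W_i|\le C\Lambda d^{3/2}$ on the event (A.10).

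*Step 3: test functions.* Fix an integer $q>(2b+3)/\eta$. For each set $\mathcal I$ of $q$ coordinates, the function $m_{\mathcal I}(x)=q^{-1/2}\prod_{j\in\mathcal I}\sin x^{(j)}$ is 1-Lipschitz. Let $\Gamma(x,x')$ be the average of $m_{\mathcal I}(x)m_{\mathcal I}(x')$ over $\mathcal I$. Then $0\le\Gamma(x,x)\le1$, and $v_q=\mathrm E\Gamma(x,x)>0$ does not depend on $d$.

For independent $x,x'\sim P$, the variables $\sin x^{(j)}\sin x'^{(j)}$ are independent, symmetric and bounded by one. Condition on their absolute values. For $r\ge2$, the $L^r$ norm of a degree-$q$ polynomial in random signs is at most $(r-1)^{q/2}$ times its $L^2$ norm (O'Donnell, 2014, Theorem 9.21). Take $r=2+\log n$ and put $\Gamma_*=\max_i|\Gamma(x,x_i)|$. Then

$$(\mathrm E\Gamma_*^2)^{1/2}\le n^{1/r}r^{q/2}\binom dq^{-1/2}=O(d^{-\eta q/2}).$$

Condition on $x$ and the regressors, and average the mean squared error over $\mathcal I$. On the event (A.10), the result is at least

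$$\Gamma(x,x)-2\Gamma_*\sum_i|W_i|+\sigma^2\sum_iW_i^2\ \ge\ \Gamma(x,x)-\frac{N_0\Gamma_*^2}{\sigma^2}-C\Lambda d^{3/2}\Gamma_*.$$

Here we completed the square for $i\le N_0$ and used Step 2 for the other terms. Off that event, the mean squared error is nonnegative. Taking expectations and using the choice of $q$ gives $\sup_mR(\check m)\ge v_q-o(1)$. $\square$

## References

Bakry, D., Gentil, I., Ledoux, M., 2014. Analysis and Geometry of Markov Diffusion Operators. Springer.

Barvinok, A., 2016. Combinatorics and Complexity of Partition Functions. Springer.

Bizeul, P., Klartag, B., 2025. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Carleman, T., 1926. Les Fonctions Quasi Analytiques. Gauthier-Villars.

Cheng, M.-Y., Peng, L., Wu, J.-S., 2007. Reducing variance in univariate smoothing. Ann. Statist. 35, 522–542.

Choi, E., Hall, P., 1998. On bias reduction in local linear smoothing. Biometrika 85, 333–345.

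Devroye, L., Györfi, L., Lugosi, G., 1996. A Probabilistic Theory of Pattern Recognition. Springer.

Garnett, J.B., 2007. Bounded Analytic Functions, revised first ed. Springer.

Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A., 2021. Linearized two-layers neural networks in high dimension. Ann. Statist. 49, 1029–1054.

Guo, D., Wu, Y., Shamai, S., Verdú, S., 2011. Estimation in Gaussian noise: properties of the minimum mean-square error. IEEE Trans. Inform. Theory 57, 2371–2385.

He, H., Huang, L.-S., 2009. Double-smoothing for bias reduction in local linear regression. J. Statist. Plann. Inference 139, 1056–1072.

Henderson, D.J., Parmeter, C.F., 2016. Model averaging over nonparametric estimators. Adv. Econometrics 36, 539–560.

Klartag, B., Putterman, E., 2023. Spectral monotonicity under Gaussian convolution. Ann. Fac. Sci. Toulouse Math. 32, 939–967.

Koltchinskii, V., Mendelson, S., 2015. Bounding the smallest singular value of a random matrix without concentration. Int. Math. Res. Not. 2015, 12991–13008.

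Liu, C.-A., 2018. Averaging estimators for kernel regressions. Econom. Lett. 171, 102–105.

O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

Schucany, W.R., Sommers, J.P., 1977. Improvement of kernel type density estimators. J. Amer. Statist. Assoc. 72, 420–423.

Seifert, B., Gasser, T., 2000. Data adaptive ridging in local polynomial regression. J. Comput. Graph. Statist. 9, 338–360.

Sokal, A.D., 1980. An improvement of Watson's theorem on Borel summability. J. Math. Phys. 21, 261–263.

Zavatone-Veth, J.A., Pehlevan, C., 2024. Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769.
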